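# Horizon-Free Distribution Shift in Finite Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned model or an updated policy makes a small error at every step, and these errors can compound. Known bounds on the resulting shift of the state distribution at a prescribed time depend on the horizon or on mixing, or require special structure. We show that relative errors admit a bound that depends only on the number of states, and we determine its order. Let each transition probability of a time-homogeneous chain on $M$ states be changed by a factor between $e^{-\theta}$ and $e^{\theta}$, with arbitrary dependence on time and history. The largest possible change in the law of the state is $\Theta(\min\{1,\theta M^2\})$ in total variation. From a stationary start, the largest possible density ratio is $\exp(\Theta(\theta M^2))$, for every $\theta>0$. The classical steady-state bounds have $M$ in place of $M^2$. As consequences we obtain an optimal horizon-free simulation lemma, optimal bounds on marginal importance weights, and finite-time counterparts of the Hellman–Cover theorem for learners with finite memory.

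---

Many methods in sequential learning replace one transition law by a nearby one and then need to control the distribution of the state many steps later. Model-based reinforcement learning does this through the simulation lemma [1]. Conservative policy updates keep the new action probabilities close to the old ones so that the state distribution moves little [2, 3]. Marginalized importance sampling reweights data by a ratio of state distributions, and its accuracy depends on the size of that ratio [4, 5].

The standard estimates grow with the horizon [1] or with the mixing time [6], and it is a basic question whether such dependence is necessary [7]. For relative errors and *time-averaged* quantities it is not. Changing the entries of an $M$-state chain by factors $e^{\pm\theta}$ changes its stationary probabilities by factors $e^{\pm O(\theta M)}$. Versions of this fact appear in learning with finite memory [8], numerical analysis [9], stochastic games [10] and kinetic networks [11], and related estimates are used in horizon-free reinforcement learning [12, 13].

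Much less is known at a *prescribed time*. Cover, Freedman and Hellman showed in 1976 that a time-invariant learner can beat the steady-state bound when the sample size is known [14]. Recent bounds on time-dependent response involve the dynamical activity or the entropy production [15, 16]. Bounds linear in $M$ hold for regular branching programs, whose transition matrices are doubly stochastic [17, 18]. If the reference chain itself varies with time, no horizon-free bound exists [19, 20]. To our knowledge, it has remained open whether the number of states alone controls the finite-time shift of a general time-homogeneous chain, and at what rate.

We answer both questions. The number of states does control the shift, and the rate is quadratic. The upper bounds allow perturbations that depend on the whole history, and they assume no reversibility, aperiodicity or mixing. They match our examples up to absolute constants for every size of perturbation and every number of perturbed states.

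### Perturbed Markov Chains

Let $P$ be a stochastic matrix on a finite set $\mathcal X$, called the *reference chain*. Fix $\gamma>1$. A *$\gamma$-tilt* of the row $P(x,\cdot)$ is a probability vector of the form $\ell(y)P(x,y)$, where
$$0<\ell(y)\le\gamma\,\ell(y')\qquad\text{for all }y,y'.$$
Normalization forces $\gamma^{-1}\le\ell\le\gamma$. Conversely, entrywise factors in $[e^{-\theta},e^{\theta}]$ give a tilt with $\gamma=e^{2\theta}$.

For $D\subseteq\mathcal X$, a process $(X_t)_{t\ge0}$ is a *$(\gamma,D)$-perturbation* of $P$ if the conditional law of $X_{t+1}$ given the past is a $\gamma$-tilt of $P(X_t,\cdot)$ when $X_t\in D$, and equals $P(X_t,\cdot)$ otherwise. The past may include hidden variables. We write $p_t$ for the law of $X_t$ and define
$$
K(M,d,\gamma)=\sup\,\log\frac{p_T(x)}{\pi(x)},\qquad
\Delta(M,d,\gamma)=\sup\,\|p_T-p_0P^T\|_{\rm TV}.
$$
Both suprema run over chains with at most $M$ states, sets with $|D|\le d$, perturbations, and times $T$. For $K$, the chain is irreducible with stationary law $\pi$, the initial law is $p_0=\pi$, and $x$ is arbitrary. For $\Delta$, both the chain and $p_0$ are arbitrary. Logarithms are natural.

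### Policies and Finite-Memory Learners

In a Markov decision process, a stationary behavior policy induces a reference chain. Suppose another policy has action probabilities within factors $e^{\pm\theta}$ of it. Each ratio of transition probabilities is an average of ratios of action probabilities, so the second policy induces an $(e^{2\theta},\mathcal X)$-perturbation.

An *$M$-state learner* [8] updates its state by a fixed randomized rule after each observed bit. Its decision at time $T$ is a function of its state. Independent fair bits induce a reference chain. Any source whose next bit has conditional odds in $[1/\gamma,\gamma]$ induces a $(\gamma,\mathcal X)$-perturbation.

## Results

### The Quadratic Law

We write $A\asymp B$ when $A/B$ lies between two positive absolute constants.

**Theorem 1 (Density ratios).** *For all $M\ge4$, $1\le d\le M$ and $\gamma>1$,*
$$K(M,d,\gamma)\asymp dM\log\gamma .$$
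*Moreover,*
$$K(M,M,\gamma)=\tfrac12M^2\log\gamma+O\big(M\log(M\gamma)\big).$$

**Theorem 2 (Simulation lemma).** *For all $M\ge4$, $1\le d\le M$ and $\gamma>1$,*
$$\Delta(M,d,\gamma)\asymp\min\{1,\;dM\log\gamma\}.$$
*The lower bound already holds for perturbations that are time-homogeneous Markov chains.*

In steady state the corresponding order is $d\log\gamma$ [11]. Passing to a prescribed time therefore costs a factor of order $M$, however many states are perturbed. The upper bounds are proved in the Methods section, which ends with the corollaries for learning.

### Extremal Examples

Two examples prove the lower bounds. Both are finite-memory learners reading independent bits. Regarding the bits as actions also makes them decision processes with two actions and a uniform behavior policy.

#### Probability Pump

The first example is a birth–death chain. An alternating bias moves probability from one end to the other on shorter and shorter time scales, much as in an electrical voltage multiplier. The same interior states amplify the bias at every stage.

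We build a path by adding states $1,2,\dots,M$ at alternating ends. After $m\ge2$ additions, the endpoints are $m$ and $m-1$, and the interior is $\{1,\dots,m-2\}$. At each step a bit proposes a direction, and the move is accepted with a probability in $(0,1/2]$ that depends on the directed edge. States in $D=\{1,\dots,d\}$ use the observed bit, while the others use a private fair bit.

A *schedule* is a finite sequence of biases for the observed bits, each with odds $\gamma$ or $1/\gamma$. We construct a schedule for each $m$, and let $s_m$ be the probability that it takes state $m$ to state $1$. Start with the empty schedule, $s_1=1$ and $\rho_1=0$.

When adding state $m$, choose the ratio of the two new acceptance probabilities so that the old states have total stationary mass $\rho_m\in(0,1)$. By detailed balance, their relative masses do not change.

Now hold the bias toward state $m-1$. Relative to state $m$, this multiplies the stationary weights by factors that are nondecreasing along the path. Each interior state in $D$ contributes $\gamma$ to the factor at $m-1$, so that factor is at least
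$$G_m=\gamma^{\min\{d,m-2\}}.$$
State $m-1$ carries a fraction $1-\rho_{m-1}$ of the old mass. Its stationary probability under the bias is therefore at least $(1-\rho_{m-1})\rho_mG_m/(1+\rho_mG_m)$.

The new schedule holds this bias and then runs the old schedule. Fix $\eta>0$. First scale down both new acceptance probabilities, so that the new edge is unlikely to be used during the old schedule. Then make the holding period long enough to approach the biased stationary law. This gives
$$
s_m\ge(1-\eta)(1-\rho_{m-1})\frac{\rho_mG_m}{1+\rho_mG_m}\,s_{m-1}.\tag{1}
$$

In the final chain, $\pi(1)=\rho_2\cdots\rho_M$. From a stationary start, the schedule gives $p_T(1)\ge(1-\rho_M)s_M$. Letting $\eta$ and all $\rho_m$ tend to zero yields
$$
K(M,d,\gamma)\ge\log\gamma\sum_{i=1}^{M-2}\min\{d,i\}\ge\frac dM\binom{M-1}{2}\log\gamma .
$$
This proves both lower bounds in Theorem 1.

#### Slipping Clock

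The second example runs around a cycle and occasionally loses one step. A loss requires a run of ones, so its rate is very sensitive to the bias. Runs are a classical way to amplify a bias with little memory [21].

Let $m\ge3$ and $1\le h<m$. There are ordinary states $0,\dots,m-1$ and flagged states $1',\dots,h'$. States $i$ and $i'$ both have *position* $i$, taken modulo $m$. The transitions are as follows.

- From $0$, move to $1'$ on a one and to $1$ on a zero.
- From $i'$ with $i<h$, move to $(i+1)'$ on a one and to $i+1$ on a zero.
- From $h'$, move to $h$ with probability $\varepsilon$, which we call a *slip*. Otherwise move to $h+1$.
- From an ordinary state $i\ne0$, move to $i+1$.

Only $h$ states read the bit. Started from $0$, the position at time $T$ is $T-N$ modulo $m$, where $N$ counts the slips.

If the bits have mean $\beta$, each lap independently contains a slip with probability $\varepsilon\beta^h$. Take $T=\lfloor\lambda m2^h/\varepsilon\rfloor$ and let $\varepsilon\to0$. The number of laps is $(T-N)/m+O(1)$, so $N$ converges in law to a Poisson variable of mean $\lambda(2\beta)^h$. For fair bits this mean is $\lambda$. For $\beta=\gamma/(1+\gamma)$ it is $\lambda(1+\delta)$, where
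$$
\delta=(2\beta)^h-1\ge h(2\beta-1)=h\tanh\!\big(\tfrac12\log\gamma\big).\tag{2}
$$

The variable $e^{2\pi\mathrm iN/m}$ is a function of $X_T$ of modulus one. Its two limiting means are
$$z_0=\exp\big(\lambda(e^{2\pi\mathrm i/m}-1)\big),\qquad z_1=\exp\big(\lambda(1+\delta)(e^{2\pi\mathrm i/m}-1)\big).$$
Choose $\lambda=\min\{m^2,m/(4\delta)\}$. Then $|z_0|\ge e^{-2\pi^2}$. Since $2/m\le\sin(2\pi/m)\le2\pi/m$, the angle $\alpha=\lambda\delta\sin(2\pi/m)$ between $z_0$ and $z_1$ satisfies
$$\min\{2m\delta,1/2\}\le\alpha\le\pi/2 .$$
The limiting total variation distance is thus at least $\frac12|z_0-z_1|\ge\frac12e^{-2\pi^2}\sin\alpha$.

Take $h=\min\{d,\lfloor M/2\rfloor-1\}$ and $m=M-h$. Then $h\ge d/5$ and $m\ge M/2$, and (2) gives the lower bound in Theorem 2.

## Discussion

Relative errors in a finite time-homogeneous chain cannot compound indefinitely. A one-step relative accuracy of order $\epsilon/M^2$ suffices for accuracy $\epsilon$ at every horizon, and in the worst case it is necessary. The two examples reach the quadratic rate for different reasons. The pump is reversible and uses many time scales, whereas the clock uses near-periodicity.

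The hypotheses cannot simply be dropped. Time homogeneity of the reference chain is needed by [19, 20]. The stationary start in Theorem 1 is needed because survival probabilities in a nearly transient state can have arbitrarily large ratios. The errors must be bounded on both sides, since otherwise a perturbation could close the slow exit from a rare state and trap all the probability there.

We have not optimized the absolute constants, and Theorem 1 identifies the leading constant only when $M\log\gamma$ is large compared with $\log M$. We also leave open the best exponent in Theorem 2 for reversible or continuous-time chains, where the clock is unavailable.

## Methods

The proof of Theorem 1 treats the states in decreasing order of stationary mass. Once the heavy states are controlled, we bound the total probability of the remaining ones. We then use independent copies of the reference chain to control the heaviest remaining states individually. Theorem 2 follows from the case $d=1$ of Theorem 1.

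The $\gamma$-tilts of a row form a convex set. Averaging over the past therefore gives $p_{t+1}=p_tP_t$, where each row of $P_t$ is a $\gamma$-tilt of the corresponding row of $P$, and the rows outside $D$ are unchanged. Since only the laws $p_t$ matter, we assume that the perturbed process is Markov with kernels $P_t$.

The symbols $\Pr_y$ and $\mathbb E_y$ refer to the reference chain started at $y$. For a measure $\mu$ and a function $f$, we write $\mu f=\sum_y\mu(y)f(y)$ and $\mathbb E_\mu=\sum_y\mu(y)\mathbb E_y$. The letter $C\ge1$ denotes an absolute constant that may change between occurrences.

Through the proof of Theorem 1, $P$ is irreducible and $p_0=\pi$. We consider a nonempty set $B\subseteq\mathcal X$ and a number $c\ge1$ such that
$$
p_t(a)\le c\,\pi(a)\qquad\text{for all }a\notin B\text{ and all }t.\tag{3}
$$
The stationary flow into $B$ is the measure $\mu(y)=\sum_{a\notin B}\pi(a)P(a,y)$ on $B$. It is zero when $B=\mathcal X$.

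### Concave Potentials

Let $U$ be concave and nondecreasing on $[0,\infty)$. We say that $U$ *bends at* $z$ if $z=0$ or if its one-sided derivatives satisfy $U'_-(z)\ge\gamma U'_+(z)$. A bend absorbs the gain from any tilt. This is related to Tanaka's formula for martingale local time and to the potential argument of [17].

**Lemma 1.** *Let $f\ge0$ and $z=(Pf)(x)$. If $x\notin D$, or if $U$ bends at $z$, then*
$$\sum_yP_t(x,y)U(f(y))\le U(z).$$

*Proof.* For $x\notin D$ this is Jensen's inequality. If $z=0$, then $f$ vanishes on the support of the row. Otherwise, concavity gives
$$U(v)\le U(z)+U'_+(z)(v-z)_+-U'_-(z)(z-v)_+ .$$
Under $P(x,\cdot)$, the variables $(f-z)_+$ and $(z-f)_+$ have a common mean $w$. The sum in the lemma is therefore at most
$$U(z)+w\big(U'_+(z)\max\ell-U'_-(z)\min\ell\big)\le U(z).\qquad\square$$

### The Mass of a Set

**Lemma 2.** *Assume (3) and put $b=|B|$. For every $t$,*
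$$p_t(B)\le Cc\,\gamma^{2d+1}\pi(B),\tag{4}$$
$$p_t(B)\le Cc\,b(1+b\log\gamma)\,\gamma^{b+1}\pi(B).\tag{5}$$

*Proof.* Both bounds are trivial if $B=\mathcal X$. Otherwise, extend the process to negative times by the stationary reference chain. Condition (3) still holds.

Let $\tau=\min\{n\ge0:X_n\notin B\}$. Let $S_j(y)$ be the supremum of the probability of $\{\tau\ge j\}$ over perturbations started at $y\in B$. Decomposing according to the last visit outside $B$, for the perturbed and the reference chain respectively, gives
$$
p_t(B)\le c\gamma\sum_{j\ge1}\mu S_j,\qquad \pi(B)=\mathbb E_\mu\tau .\tag{6}
$$

Put $d_B=|D\cap B|$. We claim that, for $i=1,2$,
$$
S_j(y)\le C\gamma^{i d_B}\,\mathbb E_y\min\{1,(\tau/j)^i\}.\tag{7}
$$
This is trivial for $j=1$. For $j\ge2$, mark each time independently with probability $1/j$. Let $A$ be the event that at least $i$ of the times $0,\dots,\tau-1$ are marked. Under any perturbation, the probability of $A$ is at least an absolute constant times that of $\{\tau\ge j\}$. A union bound gives $\Pr_y(A)\le\mathbb E_y\min\{1,(\tau/j)^i\}$.

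It remains to compare the perturbed and reference probabilities of $A$. For $x\in B$ and $0\le r<i$, let $\phi(x,r)$ be the reference probability of $A$ given that the chain is at $x$, has not left $B$, and has $r$ marks up to and including the current time. Set
$$U(z)=\int_0^z\gamma^{N(v)}\,dv,\qquad N(v)=\#\{(x,r):x\in D\cap B,\ 0\le r<i,\ \phi(x,r)>v\}.$$
Then $U$ is concave, satisfies $z\le U(z)\le\gamma^{id_B}z$, and bends at each $\phi(x,r)$ with $x\in D\cap B$.

Evaluate the reference conditional probability of $A$ along the perturbed path, updating it after each move and after each marking decision. Applying $U$ gives a nonnegative supermartingale, by Lemma 1 for moves and by Jensen's inequality for marks. It equals $U(1)\ge1$ once $A$ has occurred. Hence the perturbed probability of $A$ is at most $\gamma^{id_B}\Pr_y(A)$, which proves (7).

Since $\sum_{j\ge1}\min\{1,(\tau/j)^2\}\le2\tau$, equations (6) and (7) with $i=2$ give (4).

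For (5), put $t_y=\mathbb E_y\tau$ and
$$R_j=\min_{y\in B}\max\{j/t_y,\;t_y/j\}.$$
A state with $t_y\ge j$ has $t_y\ge jR_j$. By the strong Markov property and (6), the reference paths that visit such a state before $\tau$ have total $\mu$-weight at most $\pi(B)/(jR_j)$. On all other paths,
$$\tau^2\le2\sum_{n<\tau}(\tau-n)\mathbf 1\{t_{X_n}<j\}.$$
A state with $t_y<j$ has $t_y\le j/R_j$, so the Markov property bounds $\mathbb E_\mu$ of the right side by $2\pi(B)j/R_j$. Consequently
$$\mathbb E_\mu\min\{1,(\tau/j)^2\}\le\frac{3\pi(B)}{jR_j}.$$
Using (7) for both values of $i$, we obtain
$$\mu S_j\le C\gamma^b\,\frac{\pi(B)}{j}\min\{1,\gamma^b/R_j\}.$$
For each $y\in B$ and integer $l\ge0$, the sum of $1/j$ over those $j$ with $2^l\le\max\{j/t_y,t_y/j\}<2^{l+1}$ is at most $C$. Also $\sum_{l\ge0}\min\{1,\gamma^b2^{-l}\}\le C(1+b\log\gamma)$. Summing over $y$ and using (6) proves (5). $\square$

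### Independent Copies

The constant in (4) does not tend to one as $\gamma\to1$, so iterating that bound is too costly for small perturbations. The next lemma removes this loss.

We need a potential whose bends follow the probabilities of reaching a target state. These probabilities may oscillate in time. The key observation is that the probability from any state $x$ equals the probability from the target itself, after a random delay. Delayed independent copies of the chain can therefore carry the bends. Writing a nonlinear function of a law as an expectation over independent systems is a standard device, used for example to show that probability readouts of stochastic reservoirs form an algebra [22].

**Lemma 3.** *Assume (3). For every $k\in B$ and every $T$,*
$$p_T(k)\le c\,\pi(k)\exp\!\Big(Cd\,\frac{\pi(B)}{\pi(k)}\log\gamma\Big).$$

*Proof.* Put $\kappa=(\log\gamma)/\pi(k)$ and $n=\kappa d\,\pi(B)$. For $j\ge0$, define
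$$f_j(y)=\Pr\nolimits_y(X_0,\dots,X_j\in B,\ X_j=k).$$
These functions vanish outside $B$, and $f_{j+1}=Pf_j$ on $B$. Stationarity gives $\pi f_j=\pi f_{j+1}+\mu f_j$, and hence
$$
\pi f_T+\sum_{j<T}\mu f_j=\pi(k).\tag{8}
$$

*Delayed targets.* Below, sums over $x$ run over $D\cap B$. Let $H_x(i)$ be the reference probability, starting from $x$, of first reaching $k$ at time $i\ge0$ without leaving $B$. Define
$$g^x_j=\sum_{i=0}^jH_x(i)f_{j-i}.$$
The first-passage decomposition, the recursion for $f_j$, and (8) give, respectively,
$$
g_j^x(k)=f_j(x),\qquad g^x_{j+1}\ge Pg^x_j\ \text{ on }B,\qquad\sum_{j\ge0}\mu g_j^x\le\pi(k).\tag{9}
$$

*The potential.* Let
$$U_j(z)=\int_0^z\exp\!\Big(\kappa\sum_x\pi\{y\in B:g_j^x(y)>v\}\Big)\,dv .$$
This function is concave, with slopes between $1$ and $e^n$. As $v$ passes $g_j^x(k)$, the exponent drops by at least $\kappa\pi(k)=\log\gamma$. By (9), $U_j$ bends at $f_j(x)$ for every $x\in D\cap B$.

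We claim that, for all $z\ge0$,
$$
U_j(z)\le U_{j+1}(z)+\kappa e^n\sum_x\mu g_j^x .\tag{10}
$$
For each $x\in D\cap B$ and $y\in B$, place at $y$ an independent Poisson number of particles of type $x$, with mean $\kappa\pi(y)$. The expected total number is $n_0=\kappa|D\cap B|\pi(B)\le n$. Call $g_j^x(y)$ the *$j$-value* of such a particle. The probability that all $j$-values exceed $v$ is $e^{-n_0}$ times the integrand defining $U_j$. Therefore
$$U_j(z)=e^{n_0}\,\mathbb E\min\{z,\text{ all $j$-values}\}.$$

Move each particle independently by one step of $P$. Return each particle that leaves $B$ to an independent state drawn from $\mu/\mu(B)$. No return is needed if $B=\mathcal X$. The stationary flows into and out of $B$ are equal, so the final configuration has the same Poisson law as the initial one.

Before the returns, give the particles outside $B$ their $j$-value of zero. By (9), each particle's expected $j$-value at this stage, given the initial configuration, is at most its initial $(j+1)$-value. The minimum is concave and nondecreasing in all its arguments. By Jensen's inequality, its expectation at this stage is at most $e^{-n_0}U_{j+1}(z)$.

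The returns increase the minimum by at most the sum of the new values of the returned particles. That sum has mean $\kappa\sum_x\mu g_j^x$. This proves (10).

*Evolution of the potential.* Set
$$\Lambda_t=\sum_{y\in B}p_t(y)\,U_{T-t}(f_{T-t}(y)).$$
Then $\Lambda_T\ge p_T(k)$ and $\Lambda_0\le e^n\pi f_T$. With $j=T-t-1$, equation (10) gives
$$\Lambda_{t+1}\le\sum_{y,y'}p_t(y)P_t(y,y')U_{j+1}(f_j(y'))+p_{t+1}(B)\,\kappa e^n\sum_x\mu g_j^x .$$
By Lemma 1, the terms with $y\in B$ in the first sum total at most $\Lambda_t$. By (3), $P_t\le\gamma P$ and $U_{j+1}(z)\le e^nz$, those with $y\notin B$ total at most $c\gamma e^n\mu f_j$.

Sum over $t$, and apply (8), (9) and (4):
$$p_T(k)\le c\,\pi(k)\,e^n\big(\gamma+Cn\gamma^{2d+1}\big).$$
Since $n\ge d\log\gamma$, we have $\gamma\le\gamma^{2d+1}\le e^{3n}$. The right side is thus at most $c\,\pi(k)e^{(C+4)n}$. $\square$

### Proof of Theorem 1

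The pump gives the lower bounds. For the upper bounds we may take $M=|\mathcal X|$. Number the states so that $\pi(1)\ge\dots\ge\pi(M)$, and put $w_i=\sum_{l>i}\pi(l)$.

Set $i_0=0$. While $i_m<M$, let $i_{m+1}$ be the least $i$ with $w_i\le w_{i_m}/2$. This divides the states into at most $M$ blocks $(i_m,i_{m+1}]$. Put $r_m=w_{i_m}/\pi(i_{m+1})$. We claim that
$$
\sum_mr_m\le12M.\tag{11}
$$
The terms with $r_m\le4$ contribute at most $4M$. If $r_m>4$, then
$$w_{i_{m+1}}=w_{i_{m+1}-1}-\pi(i_{m+1})>w_{i_m}/4 .$$
So a next block exists, and its mass exceeds $w_{i_m}/8$. Each of its states has mass at most $\pi(i_{m+1})$, so it has more than $r_m/8$ states. These terms contribute at most $8M$, which proves (11).

Apply Lemma 3 to the blocks in order, starting with $B=\mathcal X$ and $c=1$. For block $m$, take $B=\{i_m+1,\dots,M\}$. Every state $k$ in the block has $\pi(B)/\pi(k)\le r_m$. Thus (3) holds for the next set $B$ after multiplying $c$ by $\gamma^{Cdr_m}$. By (11),
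$$
p_T(k)\le\gamma^{CdM}\pi(k)\qquad\text{for all }k,T.\tag{12}
$$

For the leading constant, treat one state at a time. With $B=\{k,\dots,M\}$ and $b=|B|$, we have $p_t(k)\le p_t(B)$ and $\pi(B)\le b\,\pi(k)$. By (5), this step multiplies $c$ by at most $Cb^2(1+b\log\gamma)\gamma^{b+1}$. Summing logarithms over $b=1,\dots,M$ gives $\frac12M^2\log\gamma+O(M\log(M\gamma))$. $\square$

### Proof of Theorem 2

We first extract an inequality about return probabilities. For a state $x$ and $s\ge0$, define
$$r_s^x=\sum_yP(x,y)\,\big|P^s(y,x)-P^{s+1}(x,x)\big| .$$

**Lemma 4.** *Every chain with at most $M$ states satisfies $\sum_{s\ge0}r_s^x\le CM$.*

*Proof.* Fix $T$. The sum over $s<T$ is continuous in $P$, so we may assume that $P$ is irreducible. Let $\sigma_s(y)$ be the sign of $P^s(y,x)-P^{s+1}(x,x)$. Start from $\pi$, and at time $T-1-s$ tilt only row $x$, using
$$\ell(y)=1+\varepsilon\big(\sigma_s(y)-(P\sigma_s)(x)\big).$$
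This is a perturbation with $d=1$ and $\gamma=(1+2\varepsilon)/(1-2\varepsilon)$. Expanding the finite product of kernels gives
$$\frac{p_T(x)}{\pi(x)}=1+\varepsilon\sum_{s<T}r_s^x+O(\varepsilon^2).$$
Apply (12) and let $\varepsilon\to0$. $\square$

Now let $P$ and $p_0$ be arbitrary, and put $q_t=p_0P^t$. Sequences are zero at negative times, $*$ denotes convolution in time, and inequalities between vectors are entrywise. Define
$$e_j^x(k)=\Pr\nolimits_x(X_j=k,\ X_1,\dots,X_j\ne x),$$
so that $e_0^x$ is the point mass at $x$. Decomposing at the last visit to $x$ gives
$$P^s(y,k)=\sum_{i=0}^sP^i(y,x)\,e^x_{s-i}(k)+\Pr\nolimits_y(X_s=k,\ X_0,\dots,X_s\ne x).$$
The last term has mean $e_{s+1}^x(k)$ when $y$ has law $P(x,\cdot)$. Subtract from this identity its mean over $y$, and take absolute values. We obtain
$$
\sum_yP(x,y)\big|P^s(y,k)-P^{s+1}(x,k)\big|\le(a^x*e^x)_{s+1}(k),\tag{13}
$$
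where $a_0^x=2$ and $a^x_{i+1}=r_i^x$.

Next, telescope:
$$p_T-q_T=\sum_{t<T}p_t(P_t-P)P^{T-1-t}.$$
Each row of $P_t-P$ sums to zero, vanishes outside $D$, and is bounded in absolute value by $(\gamma-1)P(x,\cdot)$. By (13), $|p-q|\le\mathcal Kp$, where
$$(\mathcal Kv)_T=(\gamma-1)\sum_{x\in D}\sum_{t<T}v_t(x)\,(a^x*e^x)_{T-t}.$$
The operator $\mathcal K$ is linear and monotone, and it commutes with convolution by scalar sequences. It is nilpotent on every finite time interval. Iterating $p\le q+\mathcal Kp$ therefore gives $|p-q|\le\sum_{n\ge1}\mathcal K^nq$.

The sum $\sum_{t\le T}q_t(x)e^x_{T-t}(k)$ is the reference probability of being at $k$ at time $T$ after having visited $x$. It is at most $q_T(k)$. Hence
$$\mathcal Kq\le a*q,\qquad a=(\gamma-1)\sum_{x\in D}a^x .$$
By induction, $\mathcal K^nq\le a^{*n}*q$. Lemma 4 gives $A:=\sum_ja_j\le C(\gamma-1)dM$. Since each $q_t$ has mass at most one,
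$$\|p_T-q_T\|_1\le\sum_{n\ge1}A^n .$$
If $dM\log\gamma$ is below a small absolute constant, then $\gamma-1\le2\log\gamma$ and $A\le1/2$, so the right side is at most $CdM\log\gamma$. Otherwise the trivial bound suffices. The clock gives the lower bound. $\square$

We finish with the consequences for learning.

**Corollary 1 (Policies).** *In an $M$-state decision process, let a history-dependent policy have action probabilities within factors $e^{\pm\theta}$ of a stationary behavior policy. From any common initial law, their state distributions differ by at most $C\theta M^2$ in total variation at every time. If the behavior chain is irreducible and the initial law is stationary for it, every marginal importance weight is at most $e^{C\theta M^2}$. Up to the value of $C$ and the trivial bound of one on total variation, both estimates are optimal with two actions.*

*Proof.* Apply Theorems 1 and 2 with $\gamma=e^{2\theta}$. For optimality, use the two examples with $\gamma=e^\theta$. $\square$

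**Corollary 2 (Forecasting).** *Let $\epsilon,\delta\in(0,1/2)$, and suppose every nonzero entry of $P$ is at least $p_{\min}$. Form the empirical matrix $\widehat P$ from $\lceil CM^4\log(M/\delta)/(p_{\min}\epsilon^2)\rceil$ independent transitions out of each state. With probability at least $1-\delta$,*
$$\sup_{p_0,\,T}\|p_0\widehat P^T-p_0P^T\|_{\rm TV}\le\epsilon .$$

*Proof.* Zero entries are estimated exactly. For $C$ large enough, the multiplicative Chernoff bound and a union bound make every other relative error a sufficiently small multiple of $\epsilon/M^2$. Apply Theorem 2. $\square$

**Corollary 3 (Learning with finite memory).**

*(a) Let $0<\theta\le1/4$. The least number of states with which a learner can, at some prescribed time, distinguish independent fair bits from independent bits of mean $1/2+\theta$, with both error probabilities at most $1/3$, is $\Theta(\theta^{-1/2})$. The lower bound holds for every alternative source with conditional means in $[1/2-\theta,1/2+\theta]$.*

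*(b) Fix $\gamma>1$. Consider $M$-state learners whose chain under fair bits is irreducible and starts from its stationary law. Suppose some source with conditional odds in $[1/\gamma,\gamma]$ makes the learner raise an alarm at a prescribed time with probability at least $1/2$. The infimum of the alarm probability under fair bits, over all such learners, is $\gamma^{-(1/2+o(1))M^2}$ as $M\to\infty$.*

For identically distributed bits in steady state, the Hellman–Cover theorem gives $\Theta(\theta^{-1})$ in (a) and $\gamma^{-(1+o(1))M}$ in (b) [8].

*Proof.* (a) The two laws of the state must be at distance at least $1/3$. Theorem 2 with $\gamma=(1+2\theta)/(1-2\theta)$ gives the lower bound.

For the upper bound, use the clock with $h=m-1$ and $\lambda=m/(2\delta)$, where $\delta\ge2\theta(m-1)$ by (2). The two Poisson means differ by $m/2$. Choose the hypothesis whose mean is nearer to $N$ modulo $m$. By Chebyshev's inequality, each limiting error probability is at most $8/(m\delta)+8/m$. This is below $1/4$ for $m=\lceil C\theta^{-1/2}\rceil$, so a sufficiently small slip probability suffices.

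(b) Theorem 1 bounds the false-alarm probability below by $\frac12e^{-K(M,M,\gamma)}$.

For the converse, begin the pump from any path with $m_0=\lceil4\log M/\log\gamma\rceil+1$ states in which one endpoint has stationary mass $1-M^{-2}$. Label that endpoint $m_0$, make it the target and the alarm state, and start with the empty schedule. For $m>m_0$, use $d=M$, $\eta=M^{-2}$ and $\rho_m=M^2/G_m\le M^{-2}$. By (1), the final schedule raises the alarm with probability at least $(1-M^{-2})^{3M+1}=1-o(1)$. Under fair bits the alarm probability is at most
$$\prod_{m>m_0}\rho_m=\gamma^{-(1/2+o(1))M^2}.\qquad\square$$
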